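# Splitting a Representative Set of Binary Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a set of records $A\subseteq\{0,1\}^n$ has to be divided into $r\ge 2$ disjoint parts (e.g. one for training a classifier and one for testing it), and that every part should remain representative. We measure this by the *pervasiveness* of Anthony and Hammer, the largest $t$ such that $A$ shows all $2^t$ patterns on every $t$ coordinates. How much pervasiveness must be given up? A loss of $\lceil\log_2(rt)\rceil+3$ is always enough, whatever the dimension. We construct sets that force a loss of more than $\log_2(rt)-\log_2\log_2(rt)-8$, provided that $t\ge 21\log_2(rt)$ and $n$ is large in terms of $r$ and $t$. In particular no constant loss is enough, even for two parts. When $t=n-d$ and $n$ is large in terms of $r$ and $d$, we find the worst-case loss exactly: it is $r(d+1)-1$.

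## 1 Introduction

This report concerns the similarity measure for binary vectors introduced in [AH06] and studied further by Veal [Vea05].

Think of a vector as a patient's record, with one entry for each symptom, and of a choice of values for some of the entries as a syndrome. A set of records is representative, in the sense of [AH06], if every short syndrome is displayed by one of its patients. But a data set is seldom used whole. It is divided into a training set and a test set, or shared among several studies. If the whole is representative, can we divide it so that every part is nearly as representative?

Two of Veal's results bear on this. By Theorem 3.1 of [Vea05], no part is more representative than the whole. Theorem 3.6 there bounds pervasiveness by the logarithm of the size, and this bound falls by at least $\log_2 r$ for the smallest of $r$ parts. One might hope for a converse, with a loss depending on $r$ alone. We show that there is none, and find out what can be had instead.

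In section 2 we relate the question to classification. In section 3 we give two ways of splitting a set, and a construction showing that one of them is exactly optimal in high dimension. In section 4 we show by a random construction that the other is close to optimal.

First we fix some notation. We write $\mathbf{x}|_I$ for the restriction of $\mathbf{x}$ to $I\subseteq[n]$.

**Definition 1.1** *The* similarity *$s(\mathbf{x},A)$ of $\mathbf{x}\in\{0,1\}^n$ to $A\subseteq\{0,1\}^n$ is the largest $k\le n$ such that, for each $I\subseteq[n]$ with $|I|\le k$, some $\mathbf{y}\in A$ has $\mathbf{y}|_I=\mathbf{x}|_I$. We put $s(\mathbf{x},\emptyset)=0$. The* pervasiveness *of $A$ is $P(A)=\min_{\mathbf{x}}s(\mathbf{x},A)$.*

A *pattern* $\pi$ fixes the values of some coordinates, and its *length* $|\pi|$ is the number it fixes. A vector *matches* $\pi$ if it has those values. The vectors matching $\pi$ form a *subcube* of dimension $n-|\pi|$. So for $1\le t\le n$, we have $P(A)\ge t$ if and only if every pattern of length $t$ is matched in $A$, that is, $A$ meets every subcube of dimension $n-t$.

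**Definition 1.2** *For $r\ge2$ and $1\le t\le n$, the* loss *$L_r(n,t)$ is the least integer $c\ge 0$ such that every $A\subseteq\{0,1\}^n$ with $P(A)\ge t$ can be partitioned into $r$ parts (possibly empty), each of pervasiveness at least $t-c$.*

Note that $L_r(n,t)\ge1$, as we see by taking $A$ minimal under inclusion. We shall prove the following.

- For all $r,n,t$ we have $L_r(n,t)\le\lceil\log_2(rt)\rceil+3$ (Theorem 3.1).
- If $t\ge21\log_2(rt)$ and $n$ is large in terms of $r$ and $t$, then $L_r(n,t)>\log_2(rt)-\log_2\log_2(rt)-8$ (Corollary 4.5).
- If $n$ is large in terms of $r$ and $d\geq 0$, then $L_r(n,n-d)=r(d+1)-1$ (Theorem 3.3).

The two lower bounds are the main results. The first two statements determine the leading term of the loss, but leave a gap of about $\log_2\log_2(rt)$ which we have not closed.

Sets with $P(A)\ge t$ are also known as binary covering arrays of strength $t$, or through their columns as $t$-independent families [KS73]. In [TG25] pervasiveness is called the point of no information. That literature is mainly concerned with constructing or recognising such sets, rather than dividing a given one. Our partitions are polychromatic colourings of a hypergraph, studied in general in [BPRS13]. The random colouring in Theorem 3.1 goes back to Erdős [Erd63], as does the use of random hypergraphs to defeat all colourings at once [Erd64]. Such general examples do not apply directly here, since our edges must all be cut out by patterns from a single pervasive set.

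The closest earlier result that we know is due to Alon, Krech and Szabó [AKS07]. It is the case $d=0$ of Theorem 3.3, where $A$ is the whole cube, and we borrow their use of Ramsey's theorem. We know of no earlier lower bound for $L_2(n,t)$ that grows with $t$.

## 2 Classification accuracy and splitting

In this section we explain what a split means for classification, and why pervasiveness is the right thing to try to preserve.

Suppose two Boolean functions each have a DNF with at most $a$ terms of at most $b$ literals. Theorem 2.5 of [Vea05] shows that if they agree on $B$, then they agree at every $\mathbf{x}$ with $s(\mathbf{x},B)\ge a+b$. So a part $B$ with $P(B)\ge a+b$ determines such a function on its own, with no probabilistic assumptions. In the other direction, if $P(B)<k\le n$ then some conjunction of $k$ literals vanishes on $B$, and $B$ cannot tell it from the zero function. The loss is therefore the extra pervasiveness that the data need if each of $r$ parts is to support a guarantee of this kind.

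We might ask for more, namely that each part keeps some of the similarity of every individual vector. Theorem 3.1 of [Vea05] gives $s(\mathbf{x},A\cup B)\le s(\mathbf{x},A)+s(\mathbf{x},B)+1$, so one of two parts keeps about half. The following example shows that nothing can be promised for the other.

**Proposition 2.1** *For all $r\ge2$ and $k\ge1$ there is a set $A$ of binary vectors such that, for every partition of $A$ into $r$ parts, some $\mathbf{x}\notin A$ has $s(\mathbf{x},A)\ge k$ and has similarity $0$ to all but one of the parts.*

**Proof of 2.1:** By the Hales–Jewett theorem [HJ63] there is an $N\ge2$ such that every $r$-colouring of the words in $[k+1]^N$ has a monochromatic combinatorial line. Each line has $k+1$ words, two lines share at most one word, and every word lies on at least two lines. Take one coordinate for each line, and for each word $w$ let $\mathbf{a}_w$ indicate the lines through $w$. These vectors are distinct, and they form $A$.

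A partition of $A$ colours the words. Let $\ell$ be a monochromatic line, and let $\mathbf{x}$ have a single $1$, at $\ell$. Then $\mathbf{x}\notin A$. Only one part has a vector with a $1$ at $\ell$, so $\mathbf{x}$ has similarity $0$ to the rest. Given any $k$ coordinates, those other than $\ell$ contain at most $k$ words of $\ell$ between them. For a remaining word $w$ of $\ell$, the vector $\mathbf{a}_w$ agrees with $\mathbf{x}$ on all $k$ coordinates. □

A split into two parts can also be read as the recording of a new symptom.

**Proposition 2.2** *Let $1\le k<P(A)$. Then $A$ can be split into two parts of pervasiveness at least $k$ if and only if one entry can be appended to each vector of $A$ so that the resulting set has pervasiveness at least $k+1$.*

**Proof of 2.2:** Let the new entry name the part. Patterns of length $k+1$ that avoid the new coordinate are matched already. Those that use it are all matched exactly when both parts match every pattern of length $k$. □

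So our lower bounds also give sets whose pervasiveness drops substantially when any new symptom at all is added.

## 3 Combinatorial results

We begin with a bound that does not depend on the dimension. The count in its proof is the standard one for independent families (see [KS73]).

**Theorem 3.1** *For all $r\ge2$ and $1\le t\le n$,*
$$L_r(n,t)\le\lceil\log_2(rt)\rceil+3 .$$

**Proof of 3.1:** Let $c$ be the right hand side, and put $k=t-c$, $d=n-t$ and $\lambda=\log_2(2d+4)$. We may assume $k\ge1$. Let $P(A)\ge t$.

Consider the vectors of $A$ that match a given pattern of length $t-2$. They show all four patterns on any two of the other $d+2$ coordinates. So when they are written as the rows of a matrix, these $d+2$ columns and their complements are all distinct, and there are at least $\lambda$ rows. A pattern of length $k$ has $2^{c-2}$ extensions to a given set of $c-2$ further coordinates. It is therefore matched by at least $2^{c-2}\lambda\ge2rt\lambda$ vectors of $A$.

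Put each vector into one of the $r$ parts, independently and uniformly. A given part misses a given pattern of length $k$ with probability at most $e^{-2t\lambda}$. We have $r2^k\le2^t$. By treating the first $t$ and the last $d$ coordinates separately we also have $\binom nk\le2^t(d+1)^t$. So the number of choices of a part and a pattern is
$$r2^k\binom nk\le(4d+4)^t<(2d+4)^{2t}<e^{2t\lambda},$$
and with positive probability no part misses any pattern. □

When $t$ is very close to $n$ it is better to split by weight. To show that this cannot be improved we need a configuration in the plane. Intervals below are intervals of integers, and a *segment* is a set of consecutive points in a row or column of $\mathbb{Z}^2$.

**Lemma 3.2** *Let $r\ge2$, $d\ge0$ and $f=(r+1)(d+1)-2$. There are a set $H\subseteq\mathbb{Z}^2$ and an integer $M$ such that:*

*(i) $H$ contains no box $[a,a+d_1]\times[b,b+d_2]$ with $d_1,d_2\ge0$ and $d_1+d_2=d$;*

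*(ii) for every $r$-colouring of $[0,M]^2$, there is a segment of $f$ points in $[0,M]^2$ whose points outside $H$ miss some colour.*

**Proof of 3.2:** If $d=0$ then $f=r-1$, and we take $H=\emptyset$ and $M=f$. So let $q=d+1\ge2$ and $u=2rq$. Consider the four lines
$$y=0,\qquad y=rq,\qquad x=0,\qquad x=uq .$$
On all but the line $y=rq$, *mark* the points whose varying coordinate is a multiple of $q$. On the line $y=rq$ mark the points $(z_i,rq)$ for $i\in\mathbb{Z}$, where $z_0=0$ and
$$z_i-z_{i-1}=\begin{cases}q-1&\text{if } i\in\{r+1,\,2(r+1),\dots,\,q(r+1)\},\\ q&\text{otherwise.}\end{cases}$$
Since $q(r+1)\le u$ we have $z_{u+1}=(u+1)q-q=uq$. So each of the four crossing points is marked on both of its lines. Let $H$ consist of the unmarked points of the four lines.

For (i), note that no two of the lines are adjacent and parallel. A box with $d_1,d_2\ge1$ therefore has a point on none of them. Any other box is a segment of $q\ge2$ points. If it lies along one of the lines it contains a marked point, and otherwise it contains a point on none of the lines.

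For (ii), suppose we have a colouring in which every segment of $f$ points shows all $r$ colours outside $H$. Take $r$ consecutive marked points on one of the lines, together with the marked point before them and the one after. Of the $r+1$ gaps between these points at most one has length $q-1$. So at least $(r+1)q-2=f$ points lie strictly between the outer two, and only our $r$ marked points among them are outside $H$. These $r$ points must have different colours. Hence the colours of the marked points on each line repeat with period $r$, and neighbouring marked points differ in colour.

Now go from $(0,rq)$ to $(0,0)$, then to $(uq,0)$, and then to $(uq,rq)$. These journeys take $r$, $u$ and $r$ steps between marked points, all multiples of $r$. So $(0,rq)$ and $(uq,rq)$ have the same colour. But along the line $y=rq$ they are $u+1$ steps apart, so their colours differ. This is a contradiction.

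The argument used only a fixed finite list of segments. Translating the configuration so that these lie in some square $[0,M]^2$ completes the proof. □

**Theorem 3.3** *Let $r\ge2$ and $d\ge0$. For every $n>d$,*
$$L_r(n,n-d)\le r(d+1)-1,$$
*and equality holds when $n$ is sufficiently large in terms of $r$ and $d$.*

**Proof of 3.3:** Let $f=(r+1)(d+1)-2$, so that the claimed loss is $f-d$.

First the upper bound, for which we may assume $f<n$. Let $A$ meet every subcube of dimension $d$. Cut the non-negative integers into runs of $d+1$ consecutive values, and colour the runs cyclically with $r$ colours. Give each vector the colour of its weight (its number of $1$'s).

The weights in a subcube of dimension $f$ fill an interval of $d+r(d+1)$ integers, which contains $r$ consecutive whole runs. For each of these runs, the subcube contains a subcube of dimension $d$ with all its weights in that run, and $A$ meets this smaller subcube. So each colour class of $A$ meets every subcube of dimension $f$, and has pervasiveness at least $n-f$.

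Now the lower bound. Take $H$ and $M$ from Lemma 3.2. By Ramsey's theorem [Ram30], applied once for each size, there is an $N$ with the following property. If the subsets of $[N]$ of each size $j\le2M$ are labelled with at most $r^{2M+1}$ labels, then on some $2M$-element set $Y\subseteq[N]$ the label of a subset depends only on its size. For $n\ge2N$ put
$$w(\mathbf{x})=\Big(\sum_{i\le N}x_i,\ \sum_{i>N}x_i\Big),\qquad A=\{\mathbf{x}\in\{0,1\}^n: w(\mathbf{x})\notin H\}.$$
The image under $w$ of a subcube of dimension $d$ is a box as in Lemma 3.2(i). So $P(A)\ge n-d$.

Take any $r$-colouring of $A$, and extend it arbitrarily to the cube. For $S_1,S_2\subseteq[N]$ let $\mathbf{v}(S_1,S_2)$ have its $1$'s at the coordinates $S_1\cup(N+S_2)$. Label $\{i_1<\dots<i_j\}\subseteq[N]$ by the list of colours of
$$\mathbf{v}(\{i_1,\dots,i_a\},\{i_{a+1},\dots,i_j\}),\qquad a=0,\dots,j .$$
Choose $Y$ as above, and let $Y_1$ and $Y_2$ be its $M$ smallest and $M$ largest elements. For $S_1\subseteq Y_1$ and $S_2\subseteq Y_2$, the colour of $\mathbf{v}(S_1,S_2)$ depends only on $(|S_1|,|S_2|)$. This defines a colouring of $[0,M]^2$.

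By Lemma 3.2(ii) some segment of $f$ points misses a colour outside $H$. Suppose it is $[a,a+f-1]\times\{b\}$, the vertical case being the same. Choose disjoint $S_1,F\subseteq Y_1$ of sizes $a$ and $f-1$, and choose $S_2\subseteq Y_2$ of size $b$. The vectors $\mathbf{v}(S_1\cup F',S_2)$ with $F'\subseteq F$ form a subcube of dimension $f-1$, in which no vector of $A$ has the missing colour. That colour class has pervasiveness at most $n-f$, so $L_r(n,n-d)\ge f-d$. □

Note that here the loss is linear in $r$, whereas for fixed $t$ it is at most logarithmic in $r$.

## 4 Asymptotic results

In this section we show that Theorem 3.1 is close to best possible when $n$ is large. We shall use Chernoff's bound: a sum of independent $0$–$1$ variables with mean $\mu$ is at most $(1-\delta)\mu$ with probability at most $e^{-\delta^2\mu/2}$.

Throughout, $r\ge2$, $c\ge1$ and $k$ are fixed integers with
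$$k\ge20(c+1)\qquad\text{and}\qquad rk\ge128(c+1)2^c,\tag{1}$$
and $n$ is sufficiently large in terms of them. In particular $k\ge40$.

We want a set of pervasiveness at least $k+c$ that cannot be split into $r$ parts of pervasiveness at least $k$. The plan is to take a random set that is too small to have pervasiveness $k+c$. We then add vectors to repair this, while keeping them out of a special family of subcubes. For every partition, one of those subcubes will miss a part.

First we describe the special subcubes, using the polynomial designs familiar from [NW94]. Choose a prime $p$ with $\sqrt n/2\le p\le\sqrt n$. Choose $\lfloor\sqrt n/k\rfloor$ disjoint *blocks* of coordinates, and identify each with $[k]\times\mathbb{F}_p$.

Call a pattern of length at most $k/32$ a *prefix*. There are at most $(2n+1)^{k/32}$ prefixes, and at least $p^{2k/3}\ge2^{-k}n^{k/3}$ polynomials over $\mathbb{F}_p$ of degree less than $2k/3$. Since $\frac13-\frac1{32}>\frac14$, we can allot at least $n^{k/4}$ of these polynomials to each prefix, with no polynomial allotted twice.

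Take a prefix $\rho$, a block in which $\rho$ fixes nothing, and a polynomial $g$ allotted to $\rho$. Their *tail* is the subset
$$T=\{(i,g(i)):1\le i\le k-|\rho|\}$$
of that block. Their *cell* is the pattern of length $k$ that extends $\rho$ by the value $1$ throughout $T$. Every tail has at least $31k/32$ elements, and the tails of different cells share fewer than $2k/3$. So for the tails $T,T'$ of different cells,
$$|T\setminus T'|>k/4\qquad\text{and}\qquad|T\cup T'|>k+c+1 .\tag{2}$$

Given $V\subseteq\{0,1\}^n$, call a cell *complete* if each of its extensions to a pattern of length $k+c$ is matched in $V$.

**Lemma 4.1** *For any $V\subseteq\{0,1\}^n$, let $A$ consist of $V$ together with all vectors that match no complete cell. Then $P(A)\ge k+c$.*

**Proof of 4.1:** Let $\pi$ have length $k+c$, and let $\mathbf{x}$ be the vector that matches $\pi$ and is $0$ elsewhere. If $\mathbf{x}$ matches no complete cell then $\mathbf{x}\in A$. So suppose that it matches a complete cell $C$, with tail $T$.

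If $\pi$ fixes every coordinate that $C$ fixes, then $\pi$ extends $C$ and is matched in $V$. Otherwise let $i$ be fixed by $C$ but not by $\pi$. Then $x_i=0$, and changing this entry to $1$ gives a vector $\mathbf{x}'$ that matches $\pi$ but not $C$. The vector $\mathbf{x}'$ is $1$ throughout $T$ and has at most $k+c+1$ entries equal to $1$. By (2) it matches no other cell either, so $\mathbf{x}'\in A$. □

A part may be concentrated on a few short patterns, as happens when we split by the value of one coordinate. The prefixes are there to deal with this, by an argument of the usual density increment type.

Let $\mathbf{v}_1,\dots,\mathbf{v}_m$ be vectors, and let $B\subseteq[m]$. Call $\mathbf{v}_i$ *blue* if $i\in B$; vectors are always counted by their indices. Define
$$\beta(\pi)=\frac{2^{|\pi|}}m\,\big|\{i\in B:\mathbf{v}_i\text{ matches }\pi\}\big| .$$
A *probe* for $\rho$ is a pattern $\varphi$ of length $c$ on coordinates not fixed by $\rho$. We write $\rho\varphi$ for the combined pattern.

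**Lemma 4.2** *If $|B|\le m/r$, then there is a prefix $\rho$ with $\beta(\rho)\le1/r$ such that $\beta(\rho\varphi)\le3/4$ for every probe $\varphi$ for $\rho$.*

**Proof of 4.2:** Start with $\rho$ empty, so that $\beta(\rho)\le1/r\le1/2$. Suppose that some probe has $\beta(\rho\varphi)>3/4$. The average of $\beta(\rho\varphi')$, over the $2^c$ probes $\varphi'$ on the same coordinates as $\varphi$, is $\beta(\rho)$. So one of them has
$$\beta(\rho\varphi')\le\beta(\rho)-2^{-c-2}.$$
Replace $\rho$ by $\rho\varphi'$ and repeat. Since $\beta\ge0$ there are at most $2^{c+2}/r$ steps. By (1), the final pattern has length at most $c2^{c+2}/r\le k/32$. □

From now on let
$$m=\big\lceil8(c+1)2^{k+c}\ln n\big\rceil,$$
choose $\mathbf{v}_1,\dots,\mathbf{v}_m$ independently and uniformly from $\{0,1\}^n$, and let $V$ be the set of these vectors.

**Lemma 4.3** *Fix $B\subseteq[m]$ and a prefix $\rho$. The probability that the following all hold is at most $\exp(-(\ln n)^2)$:*

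*(a) at most $m2^{-|\rho|}/r$ blue vectors match $\rho$;*

*(b) for every probe $\varphi$ for $\rho$, at least $m2^{-|\rho|-c}/8$ non-blue vectors match $\rho\varphi$;*

*(c) every complete cell with prefix $\rho$ is matched by a blue vector.*

**Proof of 4.3:** Condition on all entries in the coordinates fixed by $\rho$. Let $b$ be the number of blue vectors that match $\rho$; we may assume that (a) holds. Put $\theta=2^{|\rho|-k}$, the probability that a random vector is $1$ throughout a given tail belonging to $\rho$. By (1),
$$b\theta\le\frac{m2^{-k}}r\le\frac k{16}\ln n+1\le\frac k{10}\ln n .\tag{3}$$
Call a cell with prefix $\rho$ *clear* if no blue vector matches it. We first find many clear cells, using only the blue vectors. We then show that one of them is complete, using only the others.

Fix a block in which $\rho$ fixes nothing, and let $Z$ count the clear cells with prefix $\rho$ and tail in this block. By (3), each such cell is clear with probability
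$$(1-\theta)^b\ge e^{-2b\theta}\ge n^{-k/5}.$$
There are at least $n^{k/4}$ of them, so $\mathbb{E}Z\ge1$.

Two different cells of this kind, with tails $T$ and $T'$, are both clear with probability $(1-2\theta+\theta2^{-|T\setminus T'|})^b$. By (2), and since $(1-\theta)^2\ge1/2$, this is at most
$$(1-\theta)^{2b}\big(1+2\theta2^{-k/4}\big)^b\le(1-\theta)^{2b}\,n^{(k/5)2^{-k/4}}\le(1-\theta)^{2b}\,n^{1/100}.$$
Here we have used (3) and $k\ge40$. Hence
$$\mathbb{E}Z^2\le\mathbb{E}Z+n^{1/100}(\mathbb{E}Z)^2\le2n^{1/100}(\mathbb{E}Z)^2,$$
and by the Cauchy–Schwarz inequality,
$$\mathbb{P}(Z>0)\ge\frac{(\mathbb{E}Z)^2}{\mathbb{E}Z^2}\ge\tfrac12n^{-1/100}.$$

At least $\lfloor\sqrt n/k\rfloor-k$ blocks are available, and they behave independently. So the expected number of blocks with $Z>0$ is at least $2n^{2/5}$. By Chernoff's bound there are at least $n^{2/5}$ such blocks, except with probability at most $\exp(-n^{2/5}/4)$.

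Now condition also on the blue vectors, and suppose that this many blocks have $Z>0$. Let $J=\lceil(\ln n)^2\rceil$, and fix a list of $(c+1)J$ clear cells with tails in different blocks. The entries of the non-blue vectors, outside the coordinates fixed by $\rho$, are still independent and uniform.

If (c) holds then none of the listed cells is complete. So each has a *witness*: a probe for $\rho$, fixing nothing in the tail, whose combination with the cell is not matched in $V$. For $i=1,\dots,J$ in turn, take the first listed cell that has not been taken yet and whose tail contains no coordinate fixed by $\varphi_1,\dots,\varphi_{i-1}$. Call its tail $T_i$, and let $\varphi_i$ be a witness for it. Each step rules out at most $c+1$ cells, so the list is long enough. Note that the sequence $\varphi_1,\dots,\varphi_J$ determines $T_1,\dots,T_J$.

There are at most $(2n)^{cJ}$ possible sequences. Fix one in which each $\varphi_i$ is a probe for $\rho$ that fixes nothing in $T_i$. Let $G_i$ be the event that at least $m2^{-|\rho|-c}/8$ non-blue vectors match $\rho\varphi_i$, and none of them is $1$ throughout $T_i$. If (b) and (c) hold, then $G_1,\dots,G_J$ all occur for some such sequence.

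The tail $T_i$ is disjoint from $T_1,\dots,T_{i-1}$ and from the coordinates fixed by $\rho,\varphi_1,\dots,\varphi_i$. So the entries outside $T_i$ determine $G_1,\dots,G_{i-1}$, and also determine which vectors match $\rho\varphi_i$. Given those entries, $G_i$ has probability at most
$$\exp\big(-\theta m2^{-|\rho|-c}/8\big)=\exp\big(-m2^{-k-c}/8\big)\le n^{-(c+1)} .$$
Thus $\mathbb{P}(G_1\cap\dots\cap G_J)\le n^{-(c+1)J}$. Summing over the sequences, the probability in the lemma is at most
$$\exp(-n^{2/5}/4)+(2^c/n)^J\le\exp(-(\ln n)^2).$$
□

We can now prove the lower bound.

**Theorem 4.4** *Let $r\ge2$, $c\ge1$ and $k$ be integers satisfying (1). For all sufficiently large $n$ there is an $A\subseteq\{0,1\}^n$ with $P(A)\ge k+c$ such that every partition of $A$ into $r$ parts has a part of pervasiveness less than $k$.*

**Proof of 4.4:** Since $m=O(\ln n)$, the number of pairs $(B,\rho)$ is bounded by a fixed power of $n$. So by Lemma 4.3, with probability tending to $1$, there is no pair for which (a), (b) and (c) all hold.

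Next let $\pi$ be a pattern of length at most $k/10$. The number of $\mathbf{v}_i$ matching $\pi$ has mean $m2^{-|\pi|}\ge2^{9k/10}\ln n\ge128k\ln n$. By Chernoff's bound it is less than $7/8$ of its mean with probability at most $n^{-k}$. There are at most $(2n+1)^{k/10}$ such patterns. So with probability tending to $1$,
$$\text{every }\pi\text{ with }|\pi|\le k/10\text{ is matched by at least }\tfrac78m2^{-|\pi|}\text{ of the }\mathbf{v}_i.\tag{4}$$

Fix vectors with both of these properties, and let $A$ be the set given by Lemma 4.1. Then $P(A)\ge k+c$. In any partition of $A$ into $r$ parts, some part $A'$ contains $\mathbf{v}_i$ for at most $m/r$ indices $i$. Let $B$ be the set of those indices, and take $\rho$ from Lemma 4.2.

Condition (a) holds since $\beta(\rho)\le1/r$. For any probe $\varphi$ we have $|\rho\varphi|\le k/32+k/20<k/10$. So (4) and $\beta(\rho\varphi)\le3/4$ together give (b). Hence (c) fails, and some complete cell is matched by no blue vector.

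By the definition of $A$, every vector of $A$ that matches a complete cell lies in $V$. So no vector of $A'$ matches this cell, which is a pattern of length $k$. Therefore $P(A')<k$. □

**Corollary 4.5** *Let $r\ge2$ and $t\ge21\log_2(rt)$. For all $n$ sufficiently large in terms of $r$ and $t$,*
$$\log_2(rt)-\log_2\log_2(rt)-8<L_r(n,t)\le\lceil\log_2(rt)\rceil+3 .$$

**Proof of 4.5:** The upper bound is Theorem 3.1. Put $\Lambda=\log_2(rt)$ and $c=\lfloor\Lambda-\log_2\Lambda-8\rfloor$. It is enough to show that $L_r(n,t)\ge c+1$, and since the loss is at least $1$ we may assume $c\ge1$.

Let $k=t-c$. Since $c+1\le\Lambda$, we have $k\ge20\Lambda\ge20(c+1)$ and $k\ge t/2$. Also
$$128(c+1)2^c\le128\Lambda\cdot\frac{rt}{256\Lambda}=\frac{rt}2\le rk .$$
So (1) holds, and Theorem 4.4 applies. □

We end with three remarks.

Firstly, the proof of Theorem 4.4 shows that every subset of $A$ with pervasiveness at least $k$ contains $\mathbf{v}_i$ for more than $m/r$ indices. So allowing the parts to overlap does not help. In any non-empty family of such subsets, some vector belongs to more than a $1/r$ fraction of the family.

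Secondly, the gap in Corollary 4.5 is tied to an old problem. Let $N(c,n)$ be the least size of a subset of $\{0,1\}^n$ with pervasiveness at least $c$. For fixed $c\ge2$ and large $n$, it lies between constant multiples of $2^c\ln n$ and $c2^c\ln n$ (see [KS73], and [SC16] for refinements of the upper bound). To our knowledge its true order in $c$ is unknown. If $P(A)\ge t>c$, then each pattern of length $t-c$ is matched by at least $N(c,n-t+c)$ vectors of $A$. The random partition of Theorem 3.1 therefore gives $L_r(n,t)\le c$ for all large $n$ whenever
$$\liminf_{n\to\infty}\frac{N(c,n)}{\ln n}>rt .$$
So if $c2^c\ln n$ is the true order, the lower bound in Corollary 4.5 is sharp up to an additive constant.

Finally, both of our lower bounds need $n$ to be large, in terms of $r$ and $t$ in one case and of $r$ and $n-t$ in the other. We have not determined the loss in the intermediate range, for example when $t=n/2$.
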